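# Globally minimax remote estimation of an isotropic Gaussian source against a reactive jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote estimation game of Zhang and Vasconcelos, a jammer senses whether a sensor transmits and may block the channel even when it is idle. The designer's minimax problem is nonconvex, and existing methods return only first-order Nash equilibria. We ask whether these points are globally optimal. For an isotropic Gaussian source, in every dimension and for all positive costs, we show that the problem becomes a convex program in two variables. Its solution is essentially unique, and every exact first-order equilibrium in which silence shifts the conditional mean is this solution. We find the costs at which symmetry breaks, and prove that the idle channel is jammed whenever transmitting costs at least twice as much as jamming. The factor two is optimal. The solution is a saddle point whenever the idle channel is not jammed. Otherwise we give an exact saddle-point criterion when all packets are blocked, and a sufficient condition when they are not.

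## I. Introduction

Wireless sensors in cyber-physical systems save energy by transmitting only some of their measurements. The receiver then learns something from silence. A denial-of-service attacker that blocks packets does not remove this information, because a collision still reveals that the sensor chose to transmit. To hide that choice, the attacker must sometimes jam an idle channel.

Zhang and Vasconcelos [1] modeled this conflict as a zero-sum game between a jammer and a coordinator who designs the sensor and the estimator. For a jammer that senses the channel, they computed approximate first-order Nash equilibria (FNE). At these points a symmetric Gaussian source is handled by an asymmetric policy, and the jammer attacks the idle channel. Because the problem is nonconvex, both effects could be artifacts of a poor stationary point. Our goal is to decide whether they are.

### A. Related literature

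Jamming games for Gaussian sources go back to Başar [3]. A jammer that observes the decision to transmit was studied by Gupta et al. [4], with a fixed receiver. Signaling through silence under reactive jamming was studied for timing channels by D'Oro et al. [5].

The closest works are [1] and its sequel [2]. They construct saddle points against a jammer that cannot sense the channel, using rearrangement in [1] and treating multivariate Gaussian sources in [2]. For the reactive jammer they give no global guarantee, and [2] leaves open whether saddle points exist.

Our uniqueness result is similar in spirit to the uniqueness of locally optimal scalar quantizers for log-concave densities [6]. Here one cell is a ball in $\mathbb R^n$, which leads to noncentral chi-square laws. We use elementary ratio bounds and a first-crossing argument for Riccati equations that appear in Segura [7].

### B. Contributions

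For an isotropic Gaussian source and positive costs, our results are as follows.

- The least distortion incurred during silence is a strictly convex function of the probability of silence and of the variance explained by the decision to transmit (Theorem 1).
- The minimax problem of [1], [2] reduces to a planar convex program, and every exact signaling FNE is its global solution (Theorem 2).
- We give the exact thresholds for jamming and for signaling. For large transmission costs we locate the onset of idle-channel jamming up to an additive constant (Theorem 3).
- We decide whether a saddle point exists, except in the regime where both jamming probabilities lie strictly between 0 and 1. There we prove only a sufficient condition (Theorem 4).

## II. System model

Let $X\sim\mathcal N(0,I_n)$ with $n\ge1$, and let $c,d>0$ be the transmission and jamming costs. Covariance $\sigma^2I_n$ reduces to this case on dividing both costs by $\sigma^2$.

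The sensor transmits ($U=1$) with probability $\gamma(X)$. The jammer blocks the channel ($J=1$) with probability $\alpha$ if $U=0$ and $\beta$ if $U=1$. The estimate $\hat X$ equals $X$ if a packet arrives, $\hat x_0$ if the channel is idle, and $\hat x_1$ if it is blocked. The sensor and the estimator share no randomness. With $\theta=(\alpha,\beta)$ and $\hat x=(\hat x_0,\hat x_1)$, the objective is
$$\mathcal J(\gamma,\hat x,\theta)=\mathbf E\|X-\hat X\|^2+c\,\mathbf P(U=1)-d\,\mathbf P(J=1)=\mathbf E[(1-\gamma)C_0+\gamma C_1],$$
where
$$C_0=\alpha(\|X-\hat x_1\|^2-d)+(1-\alpha)\|X-\hat x_0\|^2,\qquad C_1=\beta(\|X-\hat x_1\|^2-d)+c .$$
The coordinator's problem is
$$V=\inf_{\gamma,\hat x}\ \max_{\theta\in[0,1]^2}\mathcal J(\gamma,\hat x,\theta).\tag{1}$$
Since $\mathcal J$ is affine in $\gamma$ and in $\theta$, the minimax theorem [8] identifies (1) with the problem $\min_{\hat x}\max_\theta\min_\gamma\mathcal J$ posed in [1], [2].

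For a policy $\gamma$, write
$$p=\mathbf P(U=0),\quad r=1-p,\quad \mathbf m=\mathbf E[X;U=0],\quad m=\|\mathbf m\|,\quad Q=\mathbf E[\|X\|^2;U=0].$$
For $0<p<1$, let $\mu=m/p$ and $\nu=m/r$ be the norms of the two conditional means, and let $\ell=\mu+\nu=\mu/r=\nu/p$ be the distance between these means. Define
$$D=Q-\frac{m^2}{p},\qquad v=\frac{m^2}{p}+\frac{m^2}{r}=\mu\nu ,$$
with $0/0=0$ when $p\in\{0,1\}$. Thus $D$ is the distortion incurred during silence, and $v$ is the variance of $\mathbf E[X\mid U]$.

**Definition 1.** A triple $(\gamma,\hat x,\theta)$ is an *FNE* if each of its three components is a best response to the other two. It is a *saddle point* if, in addition, $(\gamma,\hat x)$ jointly minimizes $\mathcal J(\cdot,\cdot,\theta)$. It is *signaling* if $m>0$.

These FNE conditions are the gradient conditions of [1] with tolerance zero. Throughout, uniqueness of policies is up to null sets and orthogonal transformations of $\mathbb R^n$. We take $\mathbf m=m\mathbf e$, where $\mathbf e$ is the first coordinate vector.

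## III. Hidden convexity

### A. Silence on a ball

Suppose the sensor is silent exactly when $T:=\frac12\|X-z\mathbf e\|^2\le t$, where $z\ge0$ and $t>0$. For $k\ge0$, let
$$f_k(t)=e^{-t-z^2/2}\sum_{j\ge0}\frac{(z^2/2)^j\,t^{n/2+k+j-1}}{j!\,\Gamma(n/2+k+j)},\qquad F_k(t)=\int_0^tf_k .$$
Then $f_k$ is the density of $\frac12\|W\|^2$ for $W\sim\mathcal N(z\mathbf e,I_{n+2k})$. For $k=0$ we take $W=z\mathbf e-X$. The series gives the standard identities
$$\partial_tf_{k+1}=f_k-f_{k+1},\quad \partial_zf_k=z(f_{k+1}-f_k),\quad 2tf_k=(n+2k)f_{k+1}+z^2f_{k+2},\quad F_k=\sum_{j>k}f_j.\tag{2}$$
Set $a_k=f_{k+1}/f_k$ and $\tau_k=z^2(a_k-a_{k+1})$. We abbreviate
$$b=a_0,\quad a=a_1,\quad \Delta=b-a,\quad\tau=z^2\Delta,\quad \psi=\frac{F_1}{F_0},\quad \bar\omega=\frac{1-F_1}{1-F_0}.$$
The third identity in (2), for $k=0,1$, yields
$$2t=b(n+z^2a),\qquad \Delta(n+z^2a)=a(2-\tau_1).\tag{3}$$
Also $p=F_0$ and $m=-\partial_zF_0=zf_1$. Hence $\mu=z(1-\psi)$ and $\nu=z(\bar\omega-1)$, and along any smooth curve of balls,
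$$\dot p=f_0(\dot t-zb\dot z),\qquad \dot m=z(1-b)\dot p+f_1(1-\tau)\dot z.\tag{4}$$

The next lemma concerns ratios of modified Bessel functions. The positivity of $\tau_k$ is the classical Turán inequality, and the monotonicity in $t$ is also known [7].

**Lemma 1.** For $z,t>0$, each $a_k$ is strictly increasing in $t$, and $0<\tau_{k+1}<\tau_k<1$.

*Proof.* Given $\|W\|$, the law of $W$ is an exponential family with parameter $z$ and statistic $W_1$. The conditional mean of $W_1$ is $z+\partial_z\log f_k=za_k$. Its conditional variance is $\partial_z(za_k)=a_k(1-\tau_k)$, so $\tau_k<1$.

The quantity $u_k=z^2a_k$ depends only on $y=z\sqrt{2t}$. It increases with $z$, and therefore with $t$. By (2), $yu_k'=y^2-(n+2k-2)u_k-u_k^2$, so
$$y\tau_k'=2u_{k+1}-(n+2k-2+u_k+u_{k+1})\tau_k .$$
Since $u_k\sim y^2/(n+2k)$ as $y\to0$, both $\tau_k$ and $\tau_k-\tau_{k+1}$ are positive for small $y$. At a first zero of $\tau_k$ we would have $\tau_k'>0$, which is impossible. At a first zero of $\tau_k-\tau_{k+1}$ we would have $y(\tau_k-\tau_{k+1})'=2\tau_k(2-\tau_k)>0$, which is also impossible. ∎

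Let $\phi$ be the standard normal density. For $p=\mathbf P(X_1>s)$, put $\bar v(p)=\phi(s)^2/(pr)$, extended continuously by $\bar v(0)=\bar v(1)=0$. Define
$$\mathcal K=\{(p,v):0\le p\le1,\ 0\le v\le\bar v(p)\},$$
and let $\mathcal D(p,v)$ be the least value of $D$ among policies with given $(p,v)$.

**Proposition 1 (Optimality of balls).** The set of attainable pairs $(p,v)$ is $\mathcal K$. The function $\bar v$ is strictly concave with maximum $2/\pi$, and $\mathcal D$ is continuous on $\mathcal K$. For $0<p<1$, a unique policy attains $\mathcal D(p,v)$. It is silent on a half-space if $v=\bar v(p)$. Otherwise it is silent on a ball, whose offset $z$ increases from $0$ to $\infty$ with $v$.

*Proof.* If $\{g=0\}$ is a null set, then $\mathbf E[g(X)(1-\gamma(X))]$ is maximized only by $1-\gamma=\mathbf 1(g>0)$. Taking $g=x_1-s$ gives $m\le\phi(s)$, with equality only for the half-space. Taking $g=2t-\|x-z\mathbf e\|^2$ shows that the ball is the unique minimizer of
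$$Q-2zm-(2t-z^2)p,\tag{5}$$
and hence of $D$ among policies with the same $(p,m)$.

At fixed $p$, (4) and Lemma 1 show that $m$ increases with $z$. As $z\to\infty$, the balls converge to the half-space. So every point of $\mathcal K$ is attained.

If $(p_j,v_j)\to(p,v)$ with $0<p<1$, the optimal sets converge along subsequences to a ball or half-space, which is optimal for $(p,v)$. As $p\to0$ or $p\to1$, $D=Q-rv$ tends to $0$ or $n$. This proves continuity.

Finally, half-spaces satisfy $m'(p)=s$ and $m''(p)=-1/m$, so
$$\tfrac m2\,\bar v''=\mu(\mu-s)^2+\nu(\nu+s)^2-(\mu+\nu).$$
This is negative because $\mu-s$, $\nu+s$, and the conditional variances $1-\mu(\mu-s)$ and $1-\nu(\nu+s)$ of $X_1$ are all positive. By symmetry, the maximum of $\bar v$ is at $p=1/2$. ∎

### B. Convexity of the distortion

**Theorem 1 (Hidden convexity).** For $X\sim\mathcal N(0,I_n)$, the function $\mathcal D$ is strictly convex on $\mathcal K$.

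The proof rests on the following inequality. Its version with $\omega<\bar\omega$ is needed only in Section V.

**Lemma 2.** Let $z,t>0$ and $1<\omega\le\bar\omega$. Put $\chi=\psi\omega$ and $\tilde v=z^2(1-\psi)(\omega-1)$. If $\omega=\bar\omega$, or if $2t-z^2\chi\le n+\chi$, then
$$(\chi-a)(\chi-b)<\Delta\chi(1-\tilde v).\tag{6}$$

*Proof.* Let $K$ have law $\mathbf P(K=j)=f_{j+1}/F_0$ for $j\ge0$, and write $\langle\cdot\rangle$ for expectation given $T>t$. Then $\psi=\mathbf E\,a_{K+1}$ and $\bar\omega=\langle a_0(T)\rangle$. As in [7], it follows that
$$\psi<\min\{1,a\},\qquad\bar\omega>\max\{1,b\}.$$
Moreover $\tilde v\le v<1$. So (6) is immediate when $a\le\chi\le b$. Two cases remain.

*Case 1: $\chi<a$.* The ratio $F_{j+1}/F_j$ is a weighted average of $a_{j+1}$ and the smaller number $F_{j+2}/F_{j+1}$, so it decreases in $j$. Therefore
$$\mathbf EK=\sum_{j\ge1}\frac{F_j}{F_0}\le\frac{\psi}{1-F_2/F_1}=\frac{\psi^2}{a(1-\psi)}.$$
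Lemma 1 gives $a-a_{K+1}\le K\Delta$. Taking expectations,
$$(1-\psi)(a-\psi)\le\Delta\psi^2/a.\tag{7}$$
The left side of (6) minus its right side equals
$$(a-\chi)(b-\omega)+\omega\Big\{(1-\psi)\big[a-\psi-(1-\tau)\psi(\omega-1)\big]-\Delta\psi\Big\}.$$
By (7), the braces are less than $-\Delta\psi(a-\psi)/a$, which is less than $-\Delta\psi(a-\chi)/a$. Thus (6) can fail only if $b-\omega>\Delta\chi/a$. This is impossible for $\omega=\bar\omega$. By (3), it also implies
$$2t-z^2\chi>n+(b-1)(n+z^2a)>n+(2-\tau_1)\chi>n+\chi,$$
which excludes the other hypothesis.

*Case 2: $\chi>b$.* Since $\chi-a<\psi(\omega-1)$, it suffices to prove
$$\psi\omega-b+\tau(1-\psi)\omega\le\frac{\Delta\omega}{\omega-1}.$$
The left side increases with $\omega$ and the right side decreases, so we may take $\omega=\bar\omega$. With $g=\bar\omega-b$ and $M=\Delta\bar\omega/(\bar\omega-1)$, the claim becomes
$$g-(1-\tau)(1-\psi)\bar\omega\le M.\tag{8}$$

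We derive two lower bounds on $M$. Given $T>t$, the mean of $W_1$ is $z\bar\omega$. Its variance is $\partial_z(z\bar\omega)=\bar\omega-z^2(\bar\omega-1)(\bar\omega-a)$, and positivity of this variance gives
$$\tau(g+\Delta)<M.\tag{9}$$
Next, integrating the third identity in (2) over $(t,\infty)$ for $k=0,1$ gives
$$2\langle T-t\rangle=z^2(\bar\omega-a)+(n+z^2a)g,\qquad\langle Ta_0(T)\rangle=\langle T\rangle+\bar\omega+t(\bar\omega-1).$$
Since $a_0$ is increasing, $\langle Ta_0(T)\rangle>\bar\omega\langle T\rangle$. Equivalently,
$$\langle T-t\rangle<\frac{\bar\omega}{\bar\omega-1}.\tag{10}$$
Multiplying by $2\Delta$, and using (3) and $\tau_1<\tau$, we obtain
$$[\tau+a(2-\tau)]\,g<2M.\tag{11}$$
In particular $\min\{1,a\}\,g<M$, which proves (8) when $a\ge1$.

Suppose that $a<1$ and (8) fails. Since $\psi<a$, we have $M<g-(1-\tau)(1-a)\bar\omega$. Inserting this bound in (9) and in (11) gives, respectively,
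$$(1-\tau)a(\bar\omega-1)>\Delta,\qquad \tau g>2(1-\tau)b .$$
Their product gives $a\tau g(\bar\omega-1)>2b\Delta$, so $a\bar\omega>2b$ by (9). Then $a(\bar\omega-1)>2\Delta$ and $g>\bar\omega/2$. Hence $ag>M$, contradicting (11). ∎

*Proof of Theorem 1.* For later use, we work in the coordinates $(p,v_\epsilon)$, where $\epsilon\ge0$ is fixed and
$$v_\epsilon=\frac{m^2}p+\frac{m^2}{r+\epsilon},\qquad\omega=1+\frac{f_1}{r+\epsilon}.$$
The theorem concerns $\epsilon=0$, for which $\omega=\bar\omega$. By (4), $\mathcal D$ is smooth in the interior of its domain.

Minimality in (5) gives $\dot Q=2z\dot m+(2t-z^2)\dot p$. Substituting $m/p=z(1-\psi)$ and $m/(r+\epsilon)=z(\omega-1)$, we find
$$\frac{\partial\mathcal D}{\partial v_\epsilon}=\frac{\psi}{\omega-\psi}=:\lambda,\qquad\frac{\partial\mathcal D}{\partial p}=2t-z^2\chi.\tag{12}$$
These formulas extend continuously to the edge $v=0$, $0<p<1$.

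Now move along a line in the $(p,v_\epsilon)$ plane, and put $\xi=\dot m/z-\dot p$. Differentiating $\dot Q$ and using (4),
$$\tfrac12\ddot Q=z\ddot m+\frac{\dot p^2}{f_0}+\frac{z^2(\xi+b\dot p)^2}{f_1(1-\tau)}.$$
Half the second derivative of $m^2/p$ is $\mu\ddot m+z^2(\xi+\psi\dot p)^2/p$. The condition $\ddot v_\epsilon=0$ reads
$$z(\omega-\psi)\ddot m+\frac{z^2(\xi+\psi\dot p)^2}p+\frac{z^2(\xi+\omega\dot p)^2}{r+\epsilon}=0.$$
Eliminating $\ddot m$ gives
$$\tfrac12\ddot{\mathcal D}=\frac{\dot p^2}{f_0}+z^2\left[\frac{(\xi+b\dot p)^2}{f_1(1-\tau)}-(1+\lambda)\frac{(\xi+\psi\dot p)^2}{p}-\lambda\frac{(\xi+\omega\dot p)^2}{r+\epsilon}\right].$$
Since $f_1/p=1-\psi$ and $f_1/(r+\epsilon)=\omega-1$, this simplifies to
$$\frac{f_1}2\ddot{\mathcal D}=(b-\chi\tilde v)\dot p^2+z^2\left[\frac{(\xi+b\dot p)^2}{1-\tau}-(\xi+\chi\dot p)^2\right].$$
The coefficient of $\xi^2$ is positive, and the minimum over $\xi$ is
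$$\Big[b-\chi\tilde v-\frac{(b-\chi)^2}\Delta\Big]\dot p^2=\Big[\chi(1-\tilde v)-\frac{(\chi-a)(\chi-b)}\Delta\Big]\dot p^2.$$
Thus *the Hessian is positive definite exactly when (6) holds*.

For $\epsilon=0$, Lemma 2 gives strict convexity in the interior, and continuity gives convexity on $\mathcal K$. The only segments in the boundary of $\mathcal K$ lie on $v=0$. There $\partial_p\mathcal D=2t$ is strictly increasing in $p$. ∎

## IV. The minimax solution

### A. Global optimality of first-order equilibria

Let $0<p<1$, $\alpha\le\beta$ and $\beta>0$. Put $\kappa=r+p\alpha/\beta$, so that $\mathbf P(J=1)=\beta\kappa$. The best representation symbols are the conditional means
$$\hat x_0=\mathbf m/p,\qquad\hat x_1=(1-1/\kappa)\,\mathbf m/p.\tag{13}$$
They are unique if $\alpha<1$, and substitution gives
$$\min_{\hat x}\mathcal J=cr+(1-\beta)D+\beta\big[n-d\kappa-\mu^2(1/\kappa-1)\big].\tag{14}$$
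Maximizing over $\alpha\in[0,\beta]$ leads us to define, with $\mu^2=vr/p$,
$$h(p,v)=\min_{r\le\kappa\le1}\big[d\kappa+\mu^2(1/\kappa-1)\big]=\begin{cases}dr+v,&\mu\le r\sqrt d,\\2\sqrt d\,\mu-\mu^2,&r\sqrt d\le\mu\le\sqrt d,\\d,&\mu\ge\sqrt d.\end{cases}$$
Since $dr\le h\le dr+v$, this function extends continuously to the two corners of $\mathcal K$.

**Lemma 3.** The function $h$ is concave on $\mathcal K$ and continuously differentiable for $0<p<1$.

*Proof.* The minimizing ratio $\alpha/\beta\in[0,1]$ is unique, so the envelope theorem gives differentiability. A line crosses the boundaries between the three pieces finitely often, so it suffices to check concavity of the middle piece.

Let $L=\log\mu$ and $\kappa=\mu/\sqrt d\in[r,1]$. Along a line,
$$\frac{\ddot h}{2\sqrt d\,\mu}=(1-\kappa)\ddot L+(1-2\kappa)\dot L^2 .$$
With $A=\dot v/v$ and $B=\dot r/(pr)$, we have $2\dot L=A+B$ and $2\ddot L=-A^2-(p-r)B^2$. The right side of the display is affine in $\kappa$. It equals $-\dot L^2$ at $\kappa=1$ and $-\frac14(A-(p-r)B)^2$ at $\kappa=r$, so it is nonpositive. ∎

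Consequently,
$$\mathcal L(p,v,\beta)=cr+(1-\beta)\mathcal D(p,v)+\beta\big(n-h(p,v)\big)$$
is convex in $(p,v)\in\mathcal K$ and affine in $\beta\in[0,1]$.

**Theorem 2 (Global optimality).** Let $X\sim\mathcal N(0,I_n)$ and $c,d>0$.

1) The function $\mathcal L$ has a unique saddle point $(p^\star,v^\star,\beta^\star)$, and $V$ is the value of the convex program
$$V=\min_{(p,v)\in\mathcal K}\Big[c(1-p)+\max\{\mathcal D(p,v),\,n-h(p,v)\}\Big].$$

2) Let $\gamma^\star$ be the policy of Proposition 1 at $(p^\star,v^\star)$. Define $\alpha^\star$ and $\hat x^\star$ at this saddle point by (13) and
$$\kappa=\max\{r,\mu/\sqrt d\},\qquad\alpha=\beta(\kappa-r)/p.\tag{15}$$
Then $(\gamma^\star,\hat x^\star,\theta^\star)$ is an FNE. The pair $(\gamma^\star,\hat x^\star)$ is the unique solution of (1), apart from the unused symbol $\hat x_1$ when $\beta^\star=0$.

3) Every signaling FNE equals $(\gamma^\star,\hat x^\star,\theta^\star)$.

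*Proof.* **Step 1: the saddle point of $\mathcal L$.** We claim that for each $\beta$, the function $\mathcal L(\cdot,\beta)$ has a unique minimizer, and that there
$$0<p<1,\qquad\mu<\sqrt d,\qquad v=\bar v(p)\iff\beta=1.\tag{16}$$

The corner $p=1$ is beaten by half-spaces with small $r$, since $(n-\mathcal D)/r$ and $h/r$ both tend to infinity along them. The corner $p=0$ is beaten by a ball of radius less than $\sqrt c$ with $\mu>\sqrt d$, for which $h=d$ and $\mathcal D<cp$.

If $\beta<1$, uniqueness follows from Theorem 1. The upper boundary is excluded because $\partial_v\mathcal D=(z-\mu)/\ell\to\infty$ there. If $v>0$, then
$$\beta\,\partial_vh=(1-\beta)\,\partial_v\mathcal D>0,\tag{17}$$
so $\mu<\sqrt d$.

If $\beta=1$ and $\mu\ge\sqrt d$, then $\nabla h=0$, and moving toward $(1,0)$ lowers $\mathcal L$. So every minimizer has $\mu<\sqrt d$, hence $\partial_vh>0$, hence $v=\bar v(p)$. The minimizers form a convex subset of a strictly concave graph, which must be a single point. This proves the claim.

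By the minimax theorem, $\mathcal L$ has a saddle point, and $(p^\star,v^\star)$ is unique. If $v^\star>0$, then (16) or (17) determines $\beta^\star$. If $v^\star=0$, then $\beta^\star<1$ and
$$(1-\beta^\star)2t+\beta^\star d=c,\qquad n-h-\mathcal D=r\big(\mathbf E[\|X\|^2\mid U=1]-d\big)\le0.\tag{18}$$
The inequality forces $2t<d$, so the equation determines $\beta^\star$.

**Step 2: translating the optimality conditions.** Take $(p,v,\beta)$ satisfying (16). Let $\gamma$ be given by Proposition 1, and $\alpha,\hat x$ by (13) and (15). Then $\hat x$ is a best response, and
$$\delta:=\|\hat x_0-\hat x_1\|=\mu/\kappa=\min\{\ell,\sqrt d\}.\tag{19}$$
The jammer's derivatives are
$$\partial_\alpha\mathcal J=p(\delta^2-d),\qquad\partial_\beta\mathcal J=n+(\delta-\mu)^2-\mathcal D-p\delta^2-dr=n-h-\mathcal D.$$
The first is nonpositive and vanishes if $\alpha>0$. So $\theta$ is a best response if and only if $\beta$ maximizes $\mathcal L(p,v,\cdot)$.

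For arbitrary policies, let $\Lambda=cr+(1-\beta)D+\beta(n-h)$, regarded as a function of the moments $(p,\mathbf m,Q)$. By (14), $\Lambda=\max_{\alpha\le\beta}\min_{\hat x}\mathcal J$. At $\gamma$ the optimizers are unique, except that $\hat x_1$ does not enter if $\beta=0$. By the envelope theorem, the linearization of $\Lambda$ at $\gamma$ is $\mathcal J(\cdot,\hat x,\theta)$.

If $(p,v)$ minimizes $\mathcal L(\cdot,\beta)$, then $\gamma$ minimizes $\Lambda$ over the convex set of all policies. It therefore minimizes the linearization, so it is a best response.

Conversely, suppose that $\gamma$ is a best response and $m>0$. If $\beta<1$, varying the ball shows that the gradient of $\mathcal L(\cdot,\beta)$ vanishes. If $\beta=1$, then $\Lambda$ does not involve $Q$, and $\mathcal L(\cdot,1)$ has nonnegative derivative along every segment into $\mathcal K$. In both cases convexity shows that $(p,v)$ minimizes $\mathcal L(\cdot,\beta)$.

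**Step 3: parts 1 and 2.** By Step 2, $(\gamma^\star,\hat x^\star,\theta^\star)$ is an FNE. Its worst-case cost is therefore $\mathcal L^\star:=\mathcal L(p^\star,v^\star,\beta^\star)$. For any pair $(\gamma,\hat x)$, testing $\theta=(0,0)$ and $\theta=(\alpha,1)$ gives
$$\max_\theta\mathcal J\ge cr+\max\{D,n-h\}\ge\mathcal L(p,v,\beta^\star)+(1-\beta^\star)(D-\mathcal D)\ge\mathcal L^\star .$$
Hence $V=\mathcal L^\star$. Equality forces $\gamma=\gamma^\star$, by Step 1 and Proposition 1. It also forces $\hat x$ to minimize $\mathcal J(\gamma^\star,\cdot,\theta^\star)$.

**Step 4: part 3.** Consider a signaling FNE. The sensor is silent where $C_0<C_1$. For $\beta<1$, this set is a ball with center
$$\frac{(1-\alpha)\hat x_0+(\alpha-\beta)\hat x_1}{1-\beta}.\tag{20}$$

Suppose that $\alpha\ge\beta$. If $\beta=1$, then $C_1-C_0=c$ and the sensor never transmits, contradicting $m>0$. If $\beta<1$, then (20) is a convex combination. Each symbol with positive weight is a conditional mean, namely $\mathbf m/p$ or $(\alpha-\beta)\mathbf m/(\alpha p+\beta r)$, and has norm at most $\mu$. So $z\le\mu$, contradicting $0<\mu=z(1-\psi)$.

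Thus $\alpha<\beta$ and (13) holds. The silent set is a ball if $\beta<1$ and a half-space if $\beta=1$. Optimality of $\alpha<1$ gives $\mu/\kappa\le\sqrt d$, with equality if $\alpha>0$. This is (15), and (16) holds because $\kappa<1$. By Step 2, $(p,v,\beta)$ is the saddle point of $\mathcal L$. ∎

### B. When do signaling and deception occur?

For $d>n$, let $c_1>0$ be the unique solution of $\mathbf E\big[\|X\|^2\bigm|\|X\|^2>c_1\big]=d$, and put
$$c_2=c_1+\Big(1-\frac{c_1}d\Big)\,\mathbf E\big[\|X\|^2\bigm|\|X\|^2\le c_1\big].$$
For $d\le n$, put $c_1=c_2=0$. In either case $c_2<d$.

**Theorem 3 (Regimes).** Under the assumptions of Theorem 2:

1) If $c\le c_1$, then $\theta^\star=(0,0)$ and $\gamma^\star(x)=\mathbf 1(\|x\|^2>c)$.

2) If $c_1<c\le c_2$, then $\theta^\star=\big(0,\frac{c-c_1}{d-c_1}\big)$ and $\gamma^\star(x)=\mathbf 1(\|x\|^2>c_1)$.

3) If $c>c_2$, the solution is signaling.

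4) If $c\ge2d$, then $\alpha^\star>0$. If $10n\le c\le2d-6$, then $\alpha^\star=0$.

5) We have $\beta^\star=1$ if $d\le n-1$, and also for all sufficiently large $c$ when $n$ and $d$ are fixed.

*Proof.* We omit the stars. A point with $v=0$ is the saddle point of $\mathcal L$ exactly when (18) holds, with equality if $\beta>0$, and $\partial_v\mathcal L\ge0$. By (12), and by (2) with $z=0$, the last condition is
$$\beta\le\frac\psi{\bar\omega}=\frac{\mathbf E[\|X\|^2\mid U=0]}{\mathbf E[\|X\|^2\mid U=1]}.$$
For $\beta=0$ these conditions say $2t=c\le c_1$. For $\beta>0$ they say $2t=c_1$ and $c=c_1+\beta(d-c_1)\le c_2$. This proves parts 1–3.

For part 4 we may assume signaling, since otherwise $\alpha=0$ and $c<d$. Let
$$G=\mathbf E[C_0-C_1\mid U=1]>0,\qquad H=\mathbf E[\|X-\hat x_1\|^2\mid U=1]-d .$$
Optimality of $\beta>0$ gives $(1-\beta)H=0$. Also $\mathbf E[\|X-\hat x_0\|^2\mid U=1]=H+d+2\delta\ell-\delta^2$. Hence
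$$c+G=(1-\alpha)(d+2\delta\ell-\delta^2).\tag{21}$$
If $\alpha=0$, then $\delta=\ell\le\sqrt d$, and so $c<2d$.

Now let $\alpha>0$, so that $\delta=\sqrt d<\ell$. We claim that
$$G<2+2/p.\tag{22}$$
If $\beta<1$, then (10) gives $G=2(1-\beta)\langle T-t\rangle<2(1-\beta)(1+z/\nu)$. By (20), $(1-\beta)z=(1-\beta)\mu+(\beta-\alpha)\delta\le\ell=\nu/p$, and (22) follows. If $\beta=1$, then $G=2(1-\alpha)\delta(\nu+s)<2\ell/\nu=2/p$.

Never transmitting guarantees cost $n$, so $cr\le V\le n$. Thus $c\ge10n$ implies $p\ge0.9$. By (15), $d\alpha\le\sqrt d\,\mu/p\le\ell\mu/p=v/p^2$. Since $v\le2/\pi$, (21) and (22) give
$$c>2d-2v/p^2-2-2/p>2d-6 .$$

For part 5, consider the minimizer of $\mathcal L(\cdot,1)$, with the symbols given by (13) and (15). It is a half-space, so
$$\frac{n-h-\mathcal D}r=H>n-1+(\ell-\delta)^2-d .$$
If this is positive, the minimizer together with $\beta=1$ is the saddle point of $\mathcal L$. That is the case for $d\le n-1$. Comparison with the corner $p=1$ gives $cr\le h\le d$. Hence $r\to0$ and $\ell\to\infty$ as $c\to\infty$, and again $H>0$ eventually. ∎

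**Remark 1.** Part 4 shows that the factor 2 cannot be lowered in any dimension. The word "signaling" cannot be removed from Theorem 2 either. For $d>n$ and $c_2<c<d$, the formulas in part 2 with $\hat x=0$ still define an FNE, but by part 3 it is not minimax.

## V. Saddle-point equilibria

Theorem 2 identifies the best design against a jammer that knows the design. A saddle point requires more: the coordinator must be unable to gain by changing both of its policies against the fixed attack $\theta^\star$.

**Theorem 4 (Saddle points).** Under the assumptions of Theorem 2:

1) If $\alpha^\star=0$, then $(\gamma^\star,\hat x^\star,\theta^\star)$ is a saddle point.

2) If $\beta^\star=1$, a saddle point exists if and only if $V\le n-d\alpha^\star$. For fixed $n$ and $d$, none exists when $c$ is sufficiently large.

3) If $0<\alpha^\star<\beta^\star<1$, then $(\gamma^\star,\hat x^\star,\theta^\star)$ is a saddle point provided that
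$$\frac{c-d(\beta^\star-\alpha^\star)}{1-\beta^\star}\le n+\frac{\beta^\star-\alpha^\star}{1-\alpha^\star}.\tag{23}$$

*Proof.* Write $(\alpha,\beta)=\theta^\star$. Let $j(p,v)$ be the least cost against $\theta^\star$ among policies with statistics $(p,v)$. For $\beta>0$ it is (14) with $D=\mathcal D$, extended continuously to the corners. At $(p^\star,v^\star)$, the envelope theorem shows that $j$ has the same value $V$ and the same gradient as $\mathcal L(\cdot,\beta)$. We must decide whether $j\ge V$ on $\mathcal K$.

*Part 1.* Here $j=cr+(1-\beta)\mathcal D+\beta(n-dr-v)$ is convex, so the first-order condition suffices.

*Part 2.* A saddle point solves (1), so it is a signaling FNE and equals the triple of Theorem 2. Never transmitting costs $n-d\alpha$, which proves necessity.

For sufficiency, put $g=n-d\alpha-V\ge0$. For $r>0$, the inequality $j\ge V$ is equivalent to
$$(1-\alpha)v\le\Big(c-d(1-\alpha)+\frac gr\Big)\big(\alpha+(1-\alpha)r\big).$$
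The right side is convex in $r$. At $r^\star$ it has the same value and derivative as the concave function $(1-\alpha)\bar v$. It therefore dominates that function, and $j\ge V$ on $\mathcal K$.

For large $c$, Theorem 3 gives $\beta=1$ and $\alpha>0$. From $V=\mathbf EC_0-rG$ we get
$$V-(n-d\alpha)=\alpha(\sqrt d-\mu)^2+(1-\alpha)\mu^2-rG .$$
As $c\to\infty$, we have $r\to0$, $\mu\to0$ and $\alpha/r=(\ell/\sqrt d-1)/p\to\infty$, while $G$ stays bounded by (22). So the right side is eventually positive.

*Part 3.* Let $k_0$ be the left side of (23), and put
$$\epsilon=\frac\alpha{\beta-\alpha},\qquad\lambda_0=\frac{\beta-\alpha}{1-\beta},\qquad\rho=\frac{\lambda_0}{1+\lambda_0}=\frac{\beta-\alpha}{1-\alpha}.$$
Up to an additive constant, $j/(1-\beta)=\mathcal D-k_0p-\lambda_0v_\epsilon$. For fixed $p\in(0,1)$, this is strictly convex in $v_\epsilon$, with infinite slope at the upper end. Its minimizer is therefore unique, lies below the upper boundary, and is continuous in $p$. The minimum value $N(p)$ is continuously differentiable. At $p^\star$ the minimizer corresponds to $v^\star$, and $N'(p^\star)=0$.

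At any critical point of $N$, (12) shows that the inner minimizer satisfies $2t-z^2\chi=k_0$ and $\psi/(\omega-\psi)\ge\lambda_0$. The latter gives $\chi\ge\rho\omega^2>\rho$. By (23), $2t-z^2\chi<n+\chi$ holds at that point and hence nearby.

Lemma 2 and the Hessian computation of Theorem 1 now show that $\mathcal D$ is strictly convex in $(p,v_\epsilon)$ on a relative neighborhood of that point. So every critical point of $N$ is a strict local minimum. Two such points would enclose a local maximum. Hence $p^\star$ is the only critical point, and it is the global minimizer. ∎

**Example 1.** Let $n=1$ and $c=d=1$. The first row of Table I in [1] reports
$$\theta=(0.0760,\,0.3172),\qquad\hat x=(0.5169,\,-0.4831).$$
The corresponding silent interval is about $(-0.39,2.13)$, with $p\approx0.635$. These numbers satisfy (15), (19) and $\mathcal D=n-h$ up to rounding. They thus match the conditions that characterize the global solution, and give $V\approx0.598$. Condition (23) reads $1.11\le1.26$, so on this numerical evidence the point is also a saddle point. No proof above depends on these numbers.

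The other four rows of that table, for variances 2 to 5, have $\hat x_0-\hat x_1>1.13$. By (19), the solution has $|\hat x_0-\hat x_1|\le\sqrt d=1$ for every variance. Those rows are therefore not minimax for the stated costs.

## VI. Conclusions and future work

For isotropic Gaussian sources, the minimax design problem against a reactive jammer is convex in suitable coordinates. Every exact signaling FNE is globally minimax, so asymmetric policies and attacks on the idle channel are features of the true optimum in the regimes identified above.

Three questions remain. When $0<\alpha^\star<\beta^\star<1$, we have only the sufficient condition (23) for a saddle point. Our proof of Lemma 2 uses isotropy, so general covariance matrices are not covered. Finally, Theorem 2 identifies any signaling FNE that the algorithm of [1] may reach, but it does not show that the algorithm converges.

## References

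[1] X. Zhang and M. M. Vasconcelos, "Robust remote estimation over the collision channel in the presence of an intelligent jammer," arXiv:2204.00148, 2022.

[2] X. Zhang and M. M. Vasconcelos, "Robust one-shot estimation over shared networks in the presence of denial-of-service attacks," arXiv:2302.14689, 2023.

[3] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] A. Gupta, A. Nayyar, C. Langbort, and T. Başar, "A dynamic transmitter-jammer game with asymmetric information," in *Proc. IEEE Conf. Decision and Control*, 2012.

[5] S. D'Oro, L. Galluccio, G. Morabito, S. Palazzo, L. Chen, and F. Martignon, "Defeating jamming with the power of silence: a game-theoretic analysis," arXiv:1412.6687, 2014.

[6] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

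[7] J. Segura, "Monotonicity properties and bounds for the chi-square and gamma distributions," arXiv:1406.6106, 2014.

[8] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
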